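# THE WORST-CASE RESIDUAL GAP OF THE DUAL PROCRUSTES BOUND FOR ONE COLUMN AND FOR MANY COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual method of Shapiro and Botha gives a lower bound for the least-squares residual that remains when $m$ matrices with $k$ columns are optimally rotated. This paper studies the largest factor $c_k$ by which the residual can exceed that bound. An example built from hyperplanes shows that $c_k\ge\rho_k$ for every $k$, where $\rho_k=2-\sqrt{8/(\pi k)}+O(1/k)$ is given in closed form. It is proved that $c_k=\rho_k$ for $k=1$ and for all sufficiently large $k$, and that $c_k\le 2-1/(k+1)$ for every $k$. In particular, the best factor valid in all dimensions is $2$, the same as for the pairwise bound of Ten Berge.

**Key words.** orthogonal rotation, least-squares residual, duality gap, semidefinite relaxation, sharp constant

**AMS(MOS) subject classifications.** 15A45, 90C22

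**1. Introduction.** In this paper we ask how far the dual bound for the orthogonal Procrustes problem can be from the least-squares fit. Let $A_1,\dots,A_m$ be real $n\times k$ matrices. The problem is to minimize, over orthogonal $k\times k$ matrices $Y_i$, the residual

$$f=\sum_{i<j}\|A_iY_i-A_jY_j\|^2=(m-1)\sum_i\|A_i\|^2-2g,\qquad g=\sum_{i<j}\langle A_iY_i,A_jY_j\rangle .$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We write $\|\cdot\|_*$ for the sum of singular values and $f_0$ for the minimum of $f$.

Ten Berge [12] bounded $g$ by $d^*=\sum_{i<j}\|A_i^TA_j\|_*$. Shapiro and Botha [10] considered the symmetric matrix $S(X)$ with off-diagonal blocks $A_i^TA_j$, free diagonal blocks $X_i$, and eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$. They proved that $g\le l_0\le d^*$, where

$$l_0=\inf_X\tfrac12\Big[m\sum_{i\le k}\lambda_i(X)-\operatorname{tr}S(X)\Big].$$

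Thus $f_d=(m-1)\sum\|A_i\|^2-2l_0$ is a lower bound for $f_0$. Let $c_k$ be the least constant such that

$$f_0\le c_kf_d\tag{1}$$

for all $m$, $n$ and all data with $k$ columns.

The number $l_0$ is the value of a semidefinite relaxation. Approximation ratios for such relaxations were obtained by Nemirovski [8], So [11], Naor, Regev, and Vidick [7], and Bandeira, Kennedy, and Singer [1]. The last of these papers finds the sharp ratio for $\|\sum A_iY_i\|^2$. These results concern the maximization problem and give no inequality of the form (1), since $f_0$ may be arbitrarily small compared with $g$. Conditions for exactness are studied in [6], [13].

The only bound for $c_k$ known to us is the folklore estimate $c_k\le2$. To obtain it, rotate every matrix toward a reference $A_j$ and average over $j$. This shows that $f_0$ is at most twice the lower bound supplied by $d^*$. One might expect the dual bound to admit a smaller constant.

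Let $\gamma$ be the mean of $|u_1|$ over the unit sphere of $\mathbb R^{k+1}$, and put

$$\gamma=\frac{\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma(k/2+1)},\qquad \alpha=1-\frac{1-\gamma}{k},\qquad \rho_k=(k+1)(1-\alpha^2).\tag{2}$$

Then $\rho_k=2-\sqrt{8/(\pi k)}+O(1/k)$. In §2 we show that $\rho_k\le c_k\le2-1/(k+1)$ for all $k$, and that $c_1=\rho_1=2-8/\pi^2$. In §3 we prove the main result: $c_k=\rho_k$ for all sufficiently large $k$. The exact value for the remaining $k$ is left open.

**2. Bounds for the residual.** By Ky Fan's theorem [5], the sum of the $k$ largest eigenvalues of $S(X)$ is the maximum of $\langle S(X),\Pi\rangle$ over the compact convex set $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi=k$. We may interchange this maximum with the infimum over $X$ [9, §37], which forces the diagonal blocks of $\Pi$ to equal $I/m$. A nonnegative definite matrix with these blocks automatically satisfies $\Pi\preceq I$. Factoring $m\Pi=(U_iU_j^T)$, we obtain

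$$f_d=\min\Big\{\sum_{i<j}\|A_iU_i-A_jU_j\|^2:\ U_iU_i^T=I_k\Big\},\tag{3}$$

where the $U_i$ have any common number of columns. For a matrix $K$ with orthonormal columns we write $P_K=I-KK^T$.

THEOREM 1. *For every $k$ we have $c_k\ge\rho_k$. Data with $n=k+1$ and $A_i^TA_i=I$ suffice for this bound.*

*Proof.* Put $N=k+1$. Choose unit vectors $a_1,\dots,a_m\in\mathbb R^N$ whose empirical distribution tends to the uniform one as $m\to\infty$. Let the columns of $A_i$ be an orthonormal basis of $a_i^\perp$. Taking $U_i=A_i^T$ in (3) gives

$$f_d/m^2\le k-\Big\|m^{-1}\sum P_{a_i}\Big\|^2\le k-k^2/N=k/N.\tag{4}$$

On the other hand, $f_0/m^2=k-q_m^2$, where

$$q_m=\max_{Y_i}\Big\|m^{-1}\sum A_iY_i\Big\|=\max_{\|W\|=1}m^{-1}\sum\operatorname{tr}(W^TP_{a_i}W)^{1/2}$$

and $W$ is $N\times k$. The last average converges, uniformly in $W$, to the expectation for a uniform unit vector $a$.

Fix $W$, choose a unit vector $v$ with $v^TW=0$, and let $T_a=(P_vP_aP_v)^{1/2}$. On $v^\perp$ this matrix has eigenvalues $1,\dots,1,|a^Tv|$. Hence $\mathrm E\operatorname{tr}T_a=k\alpha$, and $\mathrm ET_a=\alpha P_v$ by symmetry. Therefore

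$$\mathrm E\operatorname{tr}(W^TP_aW)^{1/2}=\mathrm E\|T_aW\|_*\le(\mathrm E\operatorname{tr}T_a)^{1/2}(\mathrm E\operatorname{tr}W^TT_aW)^{1/2}=\alpha\sqrt k .$$

It follows that $\liminf f_0/m^2\ge k(1-\alpha^2)$. Comparison with (4) completes the proof. □

We turn to upper bounds. Take minimizers $U_i$ in (3), and let $B$ be the random matrix equal to $A_iU_i$ for a uniformly chosen $i$. Define

$$M=\mathrm EB,\qquad V=\mathrm E\|B-M\|^2,\qquad \omega=\max_T\|\mathrm E\,BT\|^2,\qquad L=\|M\|^2-\omega .$$

The matrix $T$ may depend on $i$, has $k$ columns, and has spectral norm at most one. Each $U_iT_i$ is a convex combination of orthogonal matrices, so $\omega\le\max\|m^{-1}\sum A_iY_i\|^2$. Consequently $f_d=m^2V$ and $f_0\le m^2(V+L)$. To prove $c_k\le\rho$ it is thus enough to show that

$$L\le(\rho-1)V\tag{5}$$

for every random matrix $B$ of rank at most $k$ on a finite probability space.

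If $M$ has rank $p\le k$, then $L\le0$. Otherwise, compress $B$ to the left and right singular subspaces of $M$. This preserves $\|M\|$ and increases neither $V$ nor $\omega$. After scaling, we may assume that

$$M=\operatorname{diag}(\sigma_1,\dots,\sigma_p),\qquad \sigma_1\ge\dots\ge\sigma_p>0,\qquad\sigma_{k+1}=1 .$$

Keeping the first $k$ columns of $B$ shows that $L\le L_0:=\sum_{j>k}\sigma_j^2$.

We bound $V$ by a device from unbiased low-rank approximation, due to Benzing et al. [3] (see also [2]). For any fixed matrix $C$,

$$V=\mathrm E\|B-C\|^2-\|C-M\|^2.\tag{6}$$

Take $C=\operatorname{diag}(\max\{\sigma_j,1+h\})$ with $h\ge0$. Restriction to the kernel of $B$ gives $\|B-C\|^2\ge(p-k)(1+h)^2$. Write $s=\sum_{j>k}\sigma_j$, and let $\nu(h)$ count the indices $j\le k$ with $\sigma_j<1+h$. Then

$$V\ge L_0+2\sum_{j>k}\sigma_j(1-\sigma_j)+2hs-\nu(h)h^2.\tag{7}$$

THEOREM 2. *For every $k$ we have $c_k\le2-1/(k+1)$. Moreover, $c_1=2-8/\pi^2$.*

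*Proof.* Since $s\ge\max\{1,L_0\}$, the choice $h=1/k$ in (7) gives $V\ge(1+1/k)L_0$. This proves the first assertion.

Let $k=1$ and $\rho=2-8/\pi^2$. Here we drop the normalization of $\sigma_2$ and append zero rows and columns if $p<3$. Write $B=bw^T$ with $|w|=1$. Since $\mathrm E\|B\|=\mathrm E\|B\|_*\ge\sum\sigma_j$, inequality (5) follows from $\omega\ge\Phi_p$, where

$$\Phi_q=\rho\sum_{j\le q}\sigma_j^2-(\rho-1)\Big(\sum_{j\le q}\sigma_j\Big)^2 .$$

As $2(\rho-1)>3/8$, we have $\Phi_p\le\Phi_{q-1}$ whenever $\sigma_q\le\frac38\sum_{j<q}\sigma_j$. In particular, $\Phi_p\le\Phi_3$.

For a diagonal matrix $D\succeq0$ and any vector $z$, the choice $T=\operatorname{sign}(b^TDz)w$ gives $\sqrt\omega\,|Dz|\ge\mathrm E|b^TDz|$. Let $z$ be standard Gaussian, and let $\mathrm E'$ denote expectation over such auxiliary variables. Then

$$\sqrt\omega\;\mathrm E'|Dz|\ge\sqrt{2/\pi}\;\mathrm E|Db|\ge\sqrt{2/\pi}\,\operatorname{tr}DM.\tag{8}$$

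If $\sigma_2\le\frac38\sigma_1$, then $\omega\ge\sigma_1^2=\Phi_1\ge\Phi_p$. Otherwise scale so that $\sigma_{1,2}=1\pm\delta$, where $\delta<5/11$.

Suppose that $\sigma_3\le3/4$. For $D=\operatorname{diag}(1+x,1-x,0,\dots)$ with $0\le x\le1$,

$$\sqrt{2/\pi}\;\mathrm E'|Dz|=\frac1{2\pi}\int_0^{2\pi}|1+xe^{it}|\,dt=\sum_{j\ge0}\binom{1/2}{j}^2x^{2j}.$$

The square of this series is convex in $x^2$ and equals $16/\pi^2$ at $x=1$. It is therefore at most $1+\xi x^2$, where $\xi=16/\pi^2-1$. Take $x=\delta/\xi<1$ in (8). Since $16/(\pi^2\xi)>2.6>2\rho$,

$$\omega\ge\frac{16}{\pi^2}\Big(1+\frac{\delta^2}\xi\Big)\ge\frac{16}{\pi^2}+2\rho\delta^2=\Phi_2\ge\Phi_p .$$

Finally, suppose that $\sigma_3>3/4$. Then $\sigma_1,\sigma_2,\sigma_3\in[3/4,5/4]$. If $t$ is their sum, their squares add up to at most $2t-45/16\le16t^2/45$. Hence $\Phi_3\le(1-29\rho/45)t^2<t^2/4$. But (8) with $D=\operatorname{diag}(1,1,1,0,\dots)$ gives $\omega\ge t^2/4$. Thus $c_1\le\rho$, and Theorem 1 gives equality. □

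**3. The exact constant for large $k$.** We now show that the example of Theorem 1 is extremal when $k$ is large.

THEOREM 3. *There is an absolute constant $k_0$ such that $c_k=\rho_k$ for all $k\ge k_0$.*

The proof reflects the values of $B$ into a common random $k$-dimensional subspace, whose distribution is adapted to the singular values of $M$. A first-order estimate settles all cases except those close to the example. For these we use a second-order estimate whose error vanishes at the example.

Write $\rho=\rho_k$ and $\kappa=k^{-1/2}$, so that $2-\rho=(2\sqrt{2/\pi}+o(1))\kappa$. Throughout, $k$ is large and all $O$ and $o$ terms are uniform in $B$. In proving (5) we may assume that $L_0>(\rho-1)V$. This assumption, and (7) with $h=0$ and $h=2\kappa$, give

$$V-L_0\le2\kappa s,\qquad\sum_{j>k}\sigma_j(1-\sigma_j)\le\kappa s,\qquad\nu(2\kappa)\ge\frac{s}{2\kappa}.\tag{9}$$

Put $\theta=\kappa^{1/6}$, and let $N=k+r$ be the number of indices with $\sigma_j\ge1-\theta$. Then $r\ge1$, and (9) together with $\nu\le k$ yields

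$$\sum_{j>N}\sigma_j\le\frac{\kappa s}\theta,\qquad s=(1+o(1))r,\qquad r=O(\sqrt k),\qquad\sum_{k<j\le N}(1-\sigma_j)^2=o(\kappa r).\tag{10}$$

Let $B_1$ and $M_1$ be the leading $N\times N$ blocks of $B$ and $M$. For each value of $B$ choose an $N\times r$ matrix $K$ with orthonormal columns, annihilated by the first $N$ columns of $B$. Given a fixed diagonal $N\times N$ matrix $C$, put $R=B_1-CP_K$. Notice that $RK=0$.

LEMMA 1. *If $C\succeq\tau I$, $\tau>0$, and $0\le\eta\le1$, then*

$$V\ge\mathrm E\|CK\|^2-\|C-M_1\|^2+\eta\,\mathrm E\|R\|^2+(1-\eta)\sum_{j>N}\sigma_j(2\tau-\sigma_j).$$

*Proof.* It suffices to treat the endpoints. For $\eta=1$, apply (6) to $B_1$ and use $\|B_1-C\|^2=\|R\|^2+\|CK\|^2$. For $\eta=0$, apply (6) to $B$ and $C\oplus\tau I$. The columns of $K$, padded with zeros, extend to $p-k$ orthonormal vectors in the kernel of $B$. Hence $\|B-C\oplus\tau I\|^2\ge\|CK\|^2+(p-N)\tau^2$. □

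Let $Z$ be a random $N\times r$ matrix with orthonormal columns, independent of $B$. Take a polar decomposition $K^TZ=\Omega\Theta$, with $\Omega$ orthogonal and $\Theta\succeq0$. Define

$$J=(K\Omega+Z)(I+\Theta)^{-1}Z^TP_K,\qquad\bar J=\mathrm E'J .$$

Since $P_KZ=Z-K\Omega\Theta$, we have $\operatorname{tr}J=r-\operatorname{tr}\Theta$.

LEMMA 2. *For every fixed diagonal matrix $C'$,*

$$L\le\sum_{j>N}\sigma_j^2+\|C'-M_1\|^2-\mathrm E'\|C'Z\|^2+2\,\mathrm E\operatorname{tr}CC'\bar J+2\,\mathrm E\langle R,C'\bar J\rangle .$$

*Proof.* The matrix $Q=I-(K\Omega+Z)(I+\Theta)^{-1}(K\Omega+Z)^T$ is symmetric and orthogonal, and $QK\Omega=-Z$. Thus $P_ZQ=QP_K=P_K-J$, and the rows of $B_1Q$ lie in the $k$-dimensional range of $P_Z$. For each $Z$ it follows that

$$\begin{aligned}\omega\ge\|\mathrm EB_1Q\|^2&\ge2\langle\mathrm EB_1Q,C'P_Z\rangle-\|C'P_Z\|^2\\&=2\langle M_1,C'\rangle-2\,\mathrm E\langle B_1,C'J\rangle-\|C'\|^2+\|C'Z\|^2.\end{aligned}$$

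Substitute $B_1=CP_K+R$ and average over $Z$. □

For the first-order estimate take $C=C'=\operatorname{diag}(\max\{\sigma_j,1\})_{j\le N}$ and $F=C^2-I$. Let $\eta=\theta$ if $r\ge2$, and $\eta=1/2$ if $r=1$. As in [1], we use the polar factor of a Gaussian matrix and its mean singular value. Here, however, the matrix is anisotropic and describes the discarded subspace.

Let $\beta=r^{-3/2}\mathrm E'\|G_r\|_*$ for a standard Gaussian $r\times r$ matrix $G_r$. The moments $\mathrm E'\|G_r\|^2=r^2$ and $\mathrm E'\|G_r^TG_r\|^2=r^2(2r+1)$ give, by Hölder's inequality,

$$\sqrt{r/(2r+1)}\le\beta\le1.\tag{11}$$

LEMMA 3. *Let $D$ be diagonal, with $\operatorname{tr}D^2=r$ and $0\preceq D\preceq dI$, where $d\le1$. Suppose that $F_{jj}\le2d$ whenever $D_{jj}>0$, and that $F+2\beta D\succeq2\beta tI$. Then*

$$(\rho-1)V-L\ge2\beta rt-\operatorname{tr}FD^2-(2-\rho+o(\kappa))r-O(\eta^{-1})(rd^2+\kappa r^{3/2}d).$$

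*Proof.* Let $G$ be standard Gaussian of size $N\times r$. Put $W=r^{-1/2}DG$, which has rank $r$ almost surely, and $Z=W(W^TW)^{-1/2}$. Then

$$\mathrm E'WW^T=D^2,\qquad\mathrm E'\|Z-W\|^2\le\mathrm E'\|W^TW-I\|^2=(1+1/r)\operatorname{tr}D^4\le2rd^2.\tag{12}$$

In particular, $\mathrm E'\|\Theta\|^2\le6rd^2$. Since $ZZ^T-WW^T=Z(I-W^TW)Z^T$ and $Z$ vanishes outside the support of $D$,

$$\|\mathrm E'ZZ^T\|=O(d\sqrt r),\qquad\mathrm E'\operatorname{tr}Z^TFZ=\operatorname{tr}FD^2+O(rd^2).\tag{13}$$

The matrix $K^TW$ is distributed as $r^{-1/2}TG_r$, where $T=(K^TD^2K)^{1/2}$. We have $\|TG_r\|_*\ge\operatorname{tr}T(G_rG_r^T)^{1/2}$, and the mean of $(G_rG_r^T)^{1/2}$ is $\beta\sqrt r\,I$. Also $\operatorname{tr}T\ge\operatorname{tr}K^TDK$ and $\|K^TW\|_*\le\operatorname{tr}\Theta+\|\Theta\|\,\|Z-W\|$. Therefore

$$\mathrm E'\operatorname{tr}\Theta\ge\beta\operatorname{tr}K^TDK-O(rd^2).\tag{14}$$

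Each column of $\mathrm E'G\Omega^T$ has length at most $\sqrt r$, because $\mathrm E'|G^Tw|\le\sqrt r$ for every unit vector $w$. By (12), $\|\mathrm E'Z\Omega^T\|=O(d\sqrt r)$. As $\|(I+\Theta)^{-1}-I\|\le\|\Theta\|$, the same estimate holds for $\Lambda=\mathrm E'Z(I+\Theta)^{-1}\Omega^T$.

Expand $\operatorname{tr}FJ$ and drop the nonpositive term quadratic in $K$. This gives

$$\operatorname{tr}FJ\le\operatorname{tr}Z^TFZ+\operatorname{tr}\big[(2(I+\Theta)^{-1}-I)Z^TFK\Omega\big].$$

In the last term $F$ may be restricted to the support of $D$, so its mean is $O(rd^2)$. Put $\psi=\operatorname{tr}K^TFK$. From (13), (14), and $\psi+2\beta\operatorname{tr}K^TDK\ge2\beta rt$, we obtain

$$2\operatorname{tr}C^2\bar J-\mathrm E'\|CZ\|^2\le r+\psi-2\beta rt+\operatorname{tr}FD^2+O(rd^2).\tag{15}$$

Next, $\bar J=(K\Lambda^T+\mathrm E'Z(I+\Theta)^{-1}Z^T)P_K$. The second summand has norm $O(d\sqrt r)$ and is supported where $C^2\preceq3I$. The spectral norm of $\Lambda$ is at most one, so its square is $O(d\sqrt r)$. Hence

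$$\|C\bar J\|^2=O(rd^2+\psi d\sqrt r).$$

Lemma 1, applied with $\tau=1$ and weight zero on $\|R\|^2$, gives $\mathrm E\psi\le V-L_0=O(\kappa r)$. We now use Lemma 2, (10), (15), and the inequality $2\langle R,C\bar J\rangle\le\frac\eta2\|R\|^2+\frac2\eta\|C\bar J\|^2$. The result is

$$L\le\sum_{j>N}\sigma_j^2+r+\mathrm E\psi+\frac\eta2\mathrm E\|R\|^2-2\beta rt+\operatorname{tr}FD^2+o(\kappa r)+O(\eta^{-1})(rd^2+\kappa r^{3/2}d).$$

For $j>N$ we have $(\rho-1)(1-\eta)(2-\sigma_j)\ge\sigma_j$. If $r\ge2$, this follows from $\sigma_j<1-\theta$ and $(\rho-1)(1+\theta)\ge1$. If $r=1$, it follows from $\sigma_j=o(1)$, which holds by (10). Lemma 1 therefore gives

$$(\rho-1)V\ge\sum_{j>N}\sigma_j^2+(\rho-1)r+\mathrm E\psi+\frac\eta2\mathrm E\|R\|^2-o(\kappa r).$$

Subtraction completes the proof. □

LEMMA 4. *There is an absolute constant $b_0$ such that, for large $k$, either (5) holds, or $r=1$ and at least $k/(2b_0^2)$ of $\sigma_1,\dots,\sigma_N$ lie in $[1,1+b_0\kappa]$.*

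*Proof.* Suppose that $r\ge2$. Take the positive part $D=(dI-F/(2\beta))_+$, with $d$ determined by $\operatorname{tr}D^2=r$, and let $t=d$. Put $\mu=r^{-1}\operatorname{tr}D^3$. Then

$$2\beta rt-\operatorname{tr}FD^2=2\beta r\mu,\qquad\mu\ge\sqrt{r/N}=(1-o(1))\kappa\sqrt r .$$

If $d\ge10\kappa$, then by (9)–(11) at least $r/(3\kappa)$ entries of $D$ are at least $d/2$. Thus, whether or not $d\ge10\kappa$, we have $d^2=O(\kappa)$ and $d^3=O(\kappa\mu)$. The second estimate implies $d^2=O(\kappa^{1/3}\mu)$. So the errors in Lemma 3 are $o(r\mu)$, and

$$(\rho-1)V-L\ge r\big[(2\beta-o(1))\mu-(2-\rho)\big].$$

By (11), $\beta\mu\ge(2/\sqrt5-o(1))\kappa$. Since $2/\sqrt5>\sqrt{2/\pi}$, inequality (5) follows.

Suppose that $r=1$. Put $t=b_0\kappa$ and $D_0=(tI-F/(2\beta))_+$. If $\operatorname{tr}D_0^2\ge1/2$, then at least $1/(2t^2)$ indices satisfy $F_{jj}\le2t$, which gives the second alternative.

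Otherwise consider the indices $j\le k$ with $\sigma_j<1+2\kappa$. By (9) there are at least $1/(2\kappa)$ of them. Add a common amount to the corresponding entries of $D_0^2$ to obtain a matrix $D^2$ of trace one. Lemma 3 applies with $d=\sqrt{3\kappa}$, and $\operatorname{tr}FD^2\le\beta t+5\kappa$. Hence $(\rho-1)V-L\ge\beta b_0\kappa-O(\kappa)$, where the implied constant does not depend on $b_0$. A sufficiently large $b_0$ gives (5). □

*Proof of Theorem 3.* By Theorem 1 it remains to prove (5) under the second alternative of Lemma 4. Now $N=k+1$, and $K$ and $Z$ are unit vectors, which we call $a$ and $v$. We choose $C$, $C'$, and $D$ afresh.

*Choice of $v$.* Put

$$\varphi(x)=2\log(1+x/2)\quad(x\ge-1),\qquad\lambda=\frac{(\rho-\alpha)(N+1)}{\alpha\gamma N}.$$

Notice that $\lambda$ is of exact order $1/\kappa$. For a scale factor $\zeta>0$ define diagonal matrices by

$$\Delta=\zeta M_1-\frac kNI,\qquad\varphi(H_{jj})=\max\{-\lambda\Delta_{jj},\varphi(-1)\},\qquad D=I+H .$$

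At $\zeta=k/N$ we have $\operatorname{tr}D^2\le N$. By Lemma 4, $\operatorname{tr}D^2>N$ at $\zeta=k/N-b_1\kappa$, for a sufficiently large absolute constant $b_1$. Choose an intermediate $\zeta$ with $\operatorname{tr}D^2=N$. Then $\Delta\succeq-b_1\kappa I$, so the entries of $H$ are bounded by an absolute constant.

Replace $B$ by $\zeta B$, so that $M_1=(k/N)I+\Delta$. Take

$$C=I+\Delta,\qquad C'=\alpha I+\Delta,\qquad v=Du/|Du|,$$

where $u$ is uniform on the unit sphere. Let $b=Da/|Da|$, or $b=a$ if $Da=0$. We may take $\Omega=\operatorname{sign}(b^Tu)$, and then $\Theta=|a^Tv|$.

*Reduction to a pointwise inequality.* Put $J_0=(1-\alpha)P_a$. This is the value of $\bar J$ when $D=I$. Indeed, that value annihilates $a$, has trace $1-\gamma$, and commutes with the orthogonal maps fixing $a$. Since $\mathrm E\langle R,P_a\rangle=\mathrm E\operatorname{tr}R=\mathrm E\,a^T\Delta a$,

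$$2\,\mathrm E\langle R,C'\bar J\rangle\le\mathrm E\big[2\alpha(1-\alpha)a^T\Delta a+\tfrac14\|R\|^2+4\|C'\bar J-\alpha J_0\|^2\big].$$

Combine Lemma 2 with Lemma 1 for $\tau=\eta=1/2$, recalling that $\sigma_j=o(1)$ for $j>N$. We obtain $L-(\rho-1)V\le\mathrm E\Psi(a)$, where

$$\begin{aligned}\Psi(a)={}&N(\alpha-k/N)^2-\mathrm E'|C'v|^2+2\operatorname{tr}CC'\bar J+2\alpha(1-\alpha)a^T\Delta a\\&+4\|C'\bar J-\alpha J_0\|^2-(\rho-1)(|Ca|^2-1/N).\end{aligned}\tag{16}$$

For $\Delta=0$ this equals $k(1-\alpha^2)-\rho k/N$, which is zero by (2). We show that $\Psi(a)\le0$ for every unit vector $a$.

*Estimates for $\bar J$.* Put $\varepsilon^2=|Ha|^2+N^{-1}\operatorname{tr}H^2$. The fourth moments of $u$ show that $a^Tu=O(\kappa)$ and $|Hu|=O(\varepsilon)$ in $L^4$, and that

$$\mathrm E'(|Du|^2-1)^2=\frac{2\operatorname{tr}(D^2-I)^2}{N(N+2)}=O(\kappa^2\varepsilon^2).\tag{17}$$

Moreover,

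$$|v-Du|\le\big||Du|^2-1\big|,\qquad|v-u|\le2|Hu|,\qquad|b-a|\le2|Ha|.$$

It follows, with errors in the Euclidean and Frobenius norms, that

$$\mathrm E'\Omega v=\gamma Db+O(\kappa\varepsilon)=\gamma a+O(\kappa\varepsilon),\qquad\mathrm E'vv^T=I/N+O(\kappa\varepsilon).\tag{18}$$

It also follows that $\delta=|a^T(v-u)|+|a^Tu|\,|v-u|$ is $O(\kappa\varepsilon)$ in $L^2$. Writing $t=a^Tv$, we have

$$J=\frac{(\Omega a+v)(v-ta)^T}{1+|t|}=\Omega av^T+vv^T-T(v),\qquad T(v)=\frac{t(av^T+va^T)+|t|(aa^T+vv^T)}{1+|t|}.$$

The coefficients in $T$ are Lipschitz in $t$ and vanish at zero. Hence $\|T(v)-T(u)\|=O(\delta)$, and (18) gives

$$\|\bar J-J_0\|=O(\kappa\varepsilon).\tag{19}$$

Next, $|Du|^{-1}\ge(3-|Du|^2)/2$ and $\mathrm E'|b^Tu|\,uu^T=\gamma(I+bb^T)/(N+1)$. Also $|Db|^2=1+2a^THa+O(|Ha|^2)$ and $1+a^THa\le|Da|\le1+|Ha|$. Therefore

$$\mathrm E'\Theta\ge\gamma|Da|\Big(1-\frac{|Db|^2-1}{2(N+1)}\Big)\ge\gamma+\frac{\gamma N}{N+1}a^THa-O(\kappa^2\varepsilon^2).\tag{20}$$

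*The second-order expansion.* Split $\Delta=\Delta_0+\Delta_1$, where $\Delta_0=-\varphi(H)/\lambda$. Let $\Psi_0$ denote (16) with $\Delta$ replaced by $\Delta_0$, also inside $C$ and $C'$, and with $v$ unchanged. Put $x=a^T\Delta_0a$ and $y=\mathrm E'v^T\Delta_0v$.

The lengths $|\Delta_0a|$, $|\Delta_0u|$, $|\Delta_0v|$ are $O(\kappa\varepsilon)$ in $L^2$. The quantity $|\operatorname{tr}\Delta_0(T(v)-T(u))|$ is at most a constant times $\delta$ times their sum. Together with (18), this gives

$$\operatorname{tr}\Delta_0(\bar J-J_0)=y-N^{-1}\operatorname{tr}\Delta_0+O(\kappa^2\varepsilon^2).$$

The normalization of $D$ says that $\operatorname{tr}H=-\frac12\operatorname{tr}H^2$, so $\operatorname{tr}\Delta_0=O(\kappa N\varepsilon^2)$. Since $1-\alpha-1/N=O(\kappa^3)$, we get

$$\operatorname{tr}\Delta_0\bar J=y-(1-\alpha)x+O(\kappa^2\varepsilon^2).\tag{21}$$

By (17) and the identity $|Du|^2v^T\Delta_0v=u^TD\Delta_0Du$,

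$$y=N^{-1}\operatorname{tr}\Delta_0D^2+O(\kappa^2\varepsilon^2).\tag{22}$$

The terms $|\Delta_0a|^2$, $\mathrm E'|\Delta_0v|^2$, and $\operatorname{tr}\Delta_0^2\bar J$ are $O(\kappa^2\varepsilon^2)$. So is $\|(\alpha I+\Delta_0)\bar J-\alpha J_0\|^2$, by (19) and $\|\Delta_0\|=O(\varepsilon)$. Expanding (16) with the help of (21), we find

$$\Psi_0=2y-2\alpha(\mathrm E'\Theta-\gamma)-2(\rho-\alpha)x+O(\kappa^2\varepsilon^2).$$

Now (20), (22), and the choice of $\lambda$ give

$$\Psi_0\le-\frac2\lambda\Big[N^{-1}\operatorname{tr}D^2\varphi(H)+(\rho-\alpha)\,a^T(H-\varphi(H))a\Big]+O(\kappa^2\varepsilon^2).$$

By the normalization of $D$, the trace here equals $\operatorname{tr}\chi(H)$, where $\chi(z)=(1+z)^2\varphi(z)-z-z^2/2$. The derivative

$$\chi'(z)=(1+z)\big(2\varphi(z)+z/(2+z)\big)$$

has the sign of $z$ for $z>-1$, and $\chi''(0)>0$. Thus $\chi(z)$ is at least a positive multiple of $z^2$ on each bounded part of $[-1,\infty)$. The same is true of $z-\varphi(z)$. Hence, for an absolute constant $c>0$,

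$$\Psi_0\le-c\kappa\varepsilon^2+O(\kappa^2\varepsilon^2).\tag{23}$$

*The large singular values.* Finally we restore $\Delta_1$. This matrix is nonnegative definite and is supported where $D_{jj}=0$. On that support $v$ vanishes and $\Delta_0$ is positive. Adding $\Delta_1$ leaves $C'v$ unchanged. It increases $CC'$ by a matrix $\Xi\succeq0$ with $\Xi v=0$, and

$$\operatorname{tr}\Xi J=-\frac{|t|}{1+|t|}\,a^T\Xi a\le0 .$$

Furthermore, $\|\Delta_1\bar J\|=O(\kappa)|\Delta_1a|$, by (18) and $\mathrm E'|t|=O(\kappa)$. The term $|Ca|^2$ increases by at least $2a^T\Delta_1a+|\Delta_1a|^2$. Since $1-\alpha=O(\kappa^2)$,

$$\Psi\le\Psi_0+O(\kappa^2\varepsilon^2)-(\rho-1-O(\kappa^2))\big(2a^T\Delta_1a+|\Delta_1a|^2\big).$$

By (23) this is nonpositive for all sufficiently large $k$, and (5) follows. □

**4. Numerical values.** Table 1 evaluates the general bounds of §2.

TABLE 1
*Lower and upper bounds for $c_k$.*

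| $k$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\rho_k$ | 1.1894 | 1.3125 | 1.3877 | 1.4404 | 1.5961 | 1.8507 |
| $2-1/(k+1)$ | 1.5000 | 1.6667 | 1.7500 | 1.8000 | 1.9091 | 1.9901 |

We close with three observations.

(1) As $k$ grows, the fraction of the residual that the dual bound is guaranteed to certify tends to one half. No choice of starting point or minimization method can change this, since the results concern the exact infimum $l_0$.

(2) If $n\le k$, then $M$ has rank at most $k$ and there is no gap. This also follows from the known theory of Bures–Wasserstein means (see [4]). Both tables in [10] have $n=k$, so the differences recorded there come from the iterations rather than from a duality gap. For $k=1$ and for large $k$, one additional row already permits ratios arbitrarily close to the worst possible one.

(3) We have not computed $k_0$. We conjecture that $c_k=\rho_k$ for every $k$, and in particular that $c_2=21/16$. For $2\le k<k_0$ only the bounds of Theorems 1 and 2 are proved.
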